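# Latent Width Bounds the Dynamical Susceptibility of Exact Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a datum is partly noised and then denoised, its tokens change in correlated blocks. The size of these blocks, the dynamical susceptibility, can peak at an intermediate noise level, and this peak has been read as a critical phenomenon caused by a latent hierarchy. We determine, up to logarithms, how high it can be when the denoiser is exact. Say that $d$ tokens have *latent width* $k$ if they can be split recursively into independent pieces of at most half the size by revealing $k$ nats at a time. We treat masking diffusion, and Gaussian diffusion of unit-norm tokens of fixed dimension. At every noise level bounded away from pure noise, we prove that the summed correlation of changes per token is $O(k^2\log^5 d)$. Hence, if the autocorrelation that normalizes it stays bounded below, the susceptibility is at most polylogarithmic for every probabilistic context-free grammar of polynomial size, even at a class transition. The Random Hierarchy Model satisfies this condition. Under masking, hidden Markov chains attain the quadratic dependence on $k$ up to logarithms. We also solve a family of hierarchical grammars in which masking diffusion has a diverging correlation length and a bounded susceptibility.

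## 1 Introduction

Language and images are widely believed to be built from parts that are themselves built from smaller parts. Since the variables describing these parts are hidden, testing this belief requires observables whose dependence on the hidden structure is understood.

Sclocchi, Favero, Levi and Wyart [1] proposed such an observable. In a **forward-backward experiment**, one corrupts a datum, regenerates it with a diffusion model, and records which tokens changed. They studied a simplified noise, the $\epsilon$-process, on the Random Hierarchy Model (RHM) [2]. A mean-field calculation predicts that changes are correlated over a length $\xi\sim|\epsilon-\epsilon^*|^{-\nu}$, where $\epsilon^*$ is the noise level at which the class is lost [3]. For their parameters $\nu\simeq1.78$, and the critical correlations are fitted by $r^{-a}$ with $a=1$. The integral of the correlations, the dynamical susceptibility, peaks at the transition. They found similar peaks for masking diffusion on the RHM, for text and for images.

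This leaves open what the peak measures. Does it grow as a power of the system size, as at an ordinary critical point? Which exponents can an actual diffusion process have? What does a large susceptibility imply about the latent variables, when neither the grammar nor the parse tree is known?

In this work, we answer these questions for exact denoisers. Our contributions are the following.

- We bound the correlations of changes by a single structural parameter, the latent width $k$. Their sum per token is $O(k^2\log^5d)$, uniformly over noise levels bounded away from pure noise. The bound covers masking, and Gaussian diffusion of unit-norm tokens of fixed dimension.
- We deduce that the susceptibility of the RHM cannot diverge as a power of the length. Under masking, the same holds for every context-free grammar of polynomial size, with random parse trees and ambiguous rules, provided a positive fraction of the tokens changes.
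- We construct hidden Markov chains of width $k$ whose susceptibility under masking is at least of order $k^2/\log^2k$. The quadratic law is therefore sharp up to logarithms, and a large peak does not require a branching hierarchy.
- We solve masking diffusion on a family of hierarchical grammars. The length predicted in [1] diverges, but the susceptibility stays bounded. The exponents approach $a=1$ and $\nu=2$, which we show to be the smallest possible values for the RHM.

Thus a hierarchy can produce a diverging length, but a susceptibility growing as a power of $d$ would be evidence *against* any small grammar.

**Organization of the manuscript.** Section 2 defines the experiments and the data models. Section 3 states the main bound and its consequences. Section 4 presents the models that attain the bounds. All proofs are in the appendices.

## 2 Background

### 2.1 Diffusion models

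A datum is a random sequence $X=(X_1,\dots,X_d)$ of unit vectors in $\mathbb R^D$. Symbols from a finite vocabulary are represented by one-hot vectors. We index the noisy observation $Y$ by a signal level $\tau>0$, so that pure noise corresponds to $\tau=0$. Logarithms are natural.

**Discrete data.** In *masking diffusion*, the tokens are one-hot and each is masked independently with probability $t=e^{-\tau}$. We write $p=1-t$ and $c_\tau=t/p$.

**Continuous data.** In *Gaussian diffusion*, $Y_i=\tau X_i+\sqrt\tau\,g_i$, where the $g_i$ are independent standard Gaussian vectors. This is the usual forward process after rescaling. We write $c_\tau=2(1/\tau+D/\tau^2)$.

In both cases $c_\tau$ decreases with $\tau$.

**Forward-backward experiments.** An exact backward process returns a fresh sample $\hat X$ from the law of $X$ given $Y$. The change of token $i$ is
$$\sigma_i=\|X_i-\hat X_i\|^2-1=1-2\langle X_i,\hat X_i\rangle .$$
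For one-hot tokens this is the spin of [1], equal to $+1$ if the token changed and $-1$ otherwise.

**Definition 1** (Dynamical correlations and susceptibility [1]).
$$\mathcal C_{ij}=\mathbb E\,\mathrm{Cov}(\sigma_i,\sigma_j\mid X),\qquad \chi=\frac{\sum_{i,j}\mathcal C_{ij}}{\sum_i\mathcal C_{ii}} .$$
The covariance is taken over both the forward noise and the backward sample.

### 2.2 Hierarchical models of data

The **RHM** lives on a tree of depth $L$ and branching factor $s\ge2$, so $d=s^L$. Each level has $v$ symbols. The root, or class, is uniform. Each symbol is rewritten as one of $m\ge2$ tuples of $s$ symbols, chosen uniformly, and the $vm$ tuples of a level are distinct. Our bounds hold for every realization of these rules.

We also consider **probabilistic context-free grammars** in Chomsky normal form with $N$ nonterminals, conditioned to generate $d$ tokens. Here the parse tree is random and need not be determined by the sentence.

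## 3 Narrow Latent Structures Cannot Produce a Large Susceptibility

Both models fall into independent parts once a small amount of latent information is revealed. This is the only property we use.

**Definition 2** (Latent width). A law on $d$ tokens has *width at most $k$* if $d=1$, or if there is a latent variable $Z$ with at most $e^k$ values and the following property. Given $Z=z$, the tokens split into independent blocks of at most $d/2$ tokens, each of width at most $k$. The blocks may depend on $z$ and need not be intervals.

**Proposition 1.** *The width is at most:*

1. *$\log(vm)$ for the RHM;*
2. *$\log q$ for a hidden Markov chain with $q$ states;*
3. *$(w+1)\log q$ for any subset of the variables of a $q$-state graphical model of treewidth $w$;*
4. *$3\log(Nd)$ for a context-free grammar.*

**Theorem 1** (Main result). *Let $X$ have $d\ge2$ tokens and width at most $k$, where $k\ge1$. For either diffusion of Section 2.1, every $\tau>0$ and every set of positions $J$,*
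$$\sum_{i,j\in J}\mathcal C_{ij}\ \le\ C_0(1+c_\tau)\,|J|\;k\,(k+\log d)\log^4d ,\tag{1}$$
*where $C_0$ is a universal constant. If the covariance is taken over the backward sample only, with $X$ and $Y$ fixed and then averaged, the bound improves to $C_0(1+c_\tau)|J|\,k\log d$.*

There is no average over $\tau$, so (1) holds at a transition as well. For masking, $1+c_\tau=1/(1-t)$ and the bound does not depend on the vocabulary.

**Corollary 1.**

1. *For either diffusion, the RHM satisfies $\chi\le CL^5$. The constant depends only on $v,m,s$ and on a compact subset of $(0,\infty)$ containing $\tau$.*
2. *Under masking, if the expected fraction of changed tokens is $\rho>0$, a context-free grammar satisfies, with $C$ universal,*
$$\chi\le \frac{C\log^2(Nd)\log^4d}{(1-t)^2\rho}.$$

Conversely, suppose that $\chi\ge d^\gamma$ for some $\gamma>0$, with $\rho$ and $1-t$ bounded below. Then, for large $d$, every grammar generating the data has at least $\exp(c\,d^{\gamma/2}/\log^2d)$ nonterminals.

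The matrix $\mathcal C$ is positive semidefinite. By (1) and Cauchy–Schwarz, the average of $\mathcal C_{ij}$ between any two sets of $r$ tokens is $O(k^2\log^5d/r)$ in absolute value. At bounded width, a system-spanning decay $r^{-a}$ therefore requires $a\ge1$.

### 3.1 Fluctuations of the noise limit the effect of a latent variable

The scale $k^2$ has a heuristic explanation in the spirit of Imry and Ma [4]. The information that survives the forward process in a block of $n$ tokens fluctuates by about $\sqrt n$. A latent variable of $k$ nats can offset this fluctuation, and make the whole block respond together, only if $n\lesssim k^2$.

The proof has three steps. First, the conditional entropy of a latent variable cannot bend too sharply as a function of $\tau$. Summing over the splits bounds the slope of the denoising error. Second, integration by parts in the noise bounds the fluctuations of the backward sample by the same quantity.

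The third step treats the forward noise. Here one must exclude rare observations for which a latent variable affects very many tokens. We regard that rare event as a latent variable in its own right. It has little entropy, so it can help the denoiser only a little.

### 3.2 The class transition has exponent at least two

In [1], $\xi$ is obtained from the depth at which the reconstruction probability leaves its critical value. We use the same notion. Let $r_\ell(\tau)$ be the probability that the experiment preserves the class in the depth-$\ell$ model, and set
$$\xi_{\rm cl}(\delta)=\inf\{s^\ell:\ r_\ell(\tau^*+\delta)-r_\ell(\tau^*-\delta)\ge1/4\}.$$

**Proposition 2.** *For either diffusion, any $\tau^*>0$ and $0<\delta\le\tau^*/2$, we have $\xi_{\rm cl}(\delta)\ge(16\,c_{\tau^*/2}\,\delta^2)^{-1}$.*

This is the Harris bound $\nu\ge2$, and the proof is the argument of Chayes, Chayes, Fisher and Spencer [5]. It does not apply to the $\epsilon$-process, which has no random forward noise. It shows that the value $1.78$ cannot carry over to masking or Gaussian diffusion.

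## 4 Models That Attain the Bounds

**Hidden Markov chains.** The largest susceptibility allowed by Theorem 1 is reached, up to logarithms, by a left-to-right model.

**Theorem 2.** *There is a universal $c>0$ with the following property. For all large $k$ and all $d\ge k^2$, some position-dependent hidden Markov chain with binary tokens and at most $e^k$ states satisfies, at some masking fraction $t\in[1/2,3/4]$,*
$$\chi\ \ge\ \frac1d\sum_{i,j}\mathcal C_{ij}\ \ge\ \frac{c\,k^2}{\log^2k}.$$

**A solvable hierarchy.** Let $s=2\kappa+1\ge3$, and let $v>s$ be prime. Rewrite $h\in\mathbb F_v$ as $(f(1),\dots,f(s))$, where $f$ is a uniform polynomial of degree at most $\kappa$ with $f(0)=h$. This is Shamir's secret sharing [6], used as a particular set of RHM rules with $m=v^\kappa$. Put
$$\theta=\binom{2\kappa}{\kappa}4^{-\kappa},\qquad \nu=\frac{\log s}{\log(s\theta)},\qquad a=2-\frac2\nu,\qquad \xi=|t-\tfrac12|^{-\nu}.$$

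**Theorem 3.** *Under masking, this grammar has a class transition at $t^*=1/2$. Let $t$ range over a compact subset of $(0,1)$. Let tokens $i\ne j$ have their lowest common ancestor at level $\ell$, and put $r=s^\ell$. For every $\beta>0$,*
$$\mathcal C_{ij}\le C\,r^{-a}(\log r)\,(1+r/\xi)^{-\beta},\qquad\text{and}\qquad \mathcal C_{ij}\ge c\,r^{-a}\ \text{ if } r\le\xi .$$
*Moreover, $\chi\le C$. The positive constants $c,C$ do not depend on $t$, $r$ or $L$. The exponents satisfy $\nu>2$ and $a>1$, and tend to $2$ and $1$ as $s\to\infty$.*

For $s=3$ we obtain $\nu\simeq2.71$ and $a\simeq1.26$. In this grammar, the diverging length and the critical power law predicted in [1] hold for an actual diffusion process, while the susceptibility remains finite.

## 5 Related Work

**Phase transitions in diffusion models.** Class transitions and critical windows are studied in [3, 7, 8]. Kang et al. [9] iterate the forward-backward step and examine the ergodicity of the resulting chain. Kühn and Rosenow [10] find numerically that hierarchical languages keep power-law correlations without any tuning of the sampling temperature. Huang, Li and Montanari [11] relate finite-window masked diffusion to point-to-set correlations. We know of no earlier bound on the susceptibility of [1] in terms of latent structure.

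**Overlap concentration.** The numerator of $\chi$ is the variance of an overlap. General concentration theorems for overlaps average over a perturbation of the channel and assume that the free energy concentrates [12], or work at points where the limiting free energy is differentiable [13]. Under a structural assumption, Theorem 1 gives a nearly linear variance at every noise level. Our Lemma 2 uses the integration by parts customary in that literature. The first step of Lemma 3 adapts the entropy argument behind pinning and localization [14, 15].

**Disorder and sharp thresholds.** The comparison of a bounded interface cost with fluctuations of the disorder is due to Imry and Ma [4], and was made rigorous by Aizenman and Wehr [16]. Gamarnik, Mossel and Zadik [17] derive lower bounds for bounded-depth circuits from sharp thresholds. Corollary 1 has a similar flavor for grammars.

**Codes and grammars.** Theorem 2 uses a random convolutional code, the area argument of coding theory [18], and a fluctuation inequality of the type in [19]. The recursion in Theorem 3 is amplification in the sense of Moore and Shannon [20]. Balanced splitting of parse trees goes back to [21].

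## 6 Discussion and Conclusion

Up to logarithms and normalization, a large susceptibility certifies a large latent width. The correlation length behaves differently, since it can diverge at constant width. A peak of moderate height, like the one reported for text in [1], is compatible with a small grammar. Measuring how the peak grows with the sequence length would give a test that such grammars could fail.

The results have three limits. We do not show that $\chi$ is bounded for every RHM, so growth as a power of $L$ remains possible. We assume an exact denoiser, and a trained network may create correlations of its own. Finally, the image experiments of [1] measure changes after a nonlocal encoder, which Theorem 1 does not cover.

## References

[1] A. Sclocchi, A. Favero, N. I. Levi, M. Wyart. Probing the latent hierarchical structure of data via diffusion models. arXiv:2410.13770.

[2] F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X*, 2024.

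[3] A. Sclocchi, A. Favero, M. Wyart. A phase transition in diffusion models reveals the hierarchical nature of data. arXiv:2402.16991.

[4] Y. Imry, S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 1975.

[5] J. T. Chayes, L. Chayes, D. S. Fisher, T. Spencer. Finite-size scaling and correlation lengths for disordered systems. *Phys. Rev. Lett.*, 1986.

[6] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[7] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nat. Commun.*, 2024.

[8] M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. *ICML*, 2024.

[9] H. Kang, N. I. Levi, C. E. Wegner, D. J. Korchinski, M. Wyart. Sampling data with chains of forward-backward diffusion steps. arXiv:2605.27006.

[10] M. Kühn, B. Rosenow. Power-law correlations without apparent temperature-tuned criticality in fixed-tree hierarchical languages. arXiv:2610.24334.

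[11] B. Huang, R. Li, A. Montanari. Point-to-set correlations and masked diffusions. arXiv:2612.06473.

[12] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.

[13] H.-B. Chen, V. Issa. Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

[16] M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Commun. Math. Phys.*, 1990.

[17] D. Gamarnik, E. Mossel, I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204.

[18] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.

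[19] M. Schwartz, A. Soffer. Exact inequality for random systems: application to random fields. *Phys. Rev. Lett.*, 1985.

[20] E. F. Moore, C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 1956.

[21] P. M. Lewis, R. E. Stearns, J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. *SWCT*, 1965.

[22] N. Robertson, P. D. Seymour. Graph minors II: algorithmic aspects of tree-width. *J. Algorithms*, 1986.

[23] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[24] M. Payaró, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

## A The Latent Width of Standard Models

We prove Proposition 1. In each case the blocks belong to the same class as the original model, so we can use induction on the number of tokens.

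**RHM.** Allow an arbitrary law at the root. Given the rule used there, which has at most $vm$ values, the $s$ subtrees are independent.

**Hidden Markov chains.** Given the state at position $\lceil d/2\rceil$, the token at that position, the earlier tokens and the later tokens are independent.

**Graphical models.** A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves at most half of any prescribed vertex set in each component [22]. Apply this to the tokens and condition on the removed vertices. The components are independent models of treewidth at most $w$. Removed tokens form singleton blocks.

**Grammars.** A *fragment* is specified by a root and some holes with disjoint spans, where the root and each hole have a given nonterminal and span. It is a random partial parse tree with this root and these holes as unexpanded leaves. Its probability is proportional to the product of its rule probabilities. Its tokens are the positions under the root and outside the holes. The full sentence is a fragment with no holes.

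Consider a fragment with $n\ge2$ tokens. The nodes covering more than $n/2$ of them form a path from the root. The last node of this path covers at least two tokens, so it uses a binary rule. Let $Z$ record this rule and the spans of its two children. There are at most $N^3d^3$ possibilities.

Token counts are determined by spans. Hence, for $z$ in the support, $Z=z$ holds exactly when the tree uses that rule at those spans. Such a tree consists of three freely chosen fragments: one below each child, and one above with a new hole. Their weights multiply, so they are independent given $Z=z$. Each has at most $n/2$ tokens. ∎

## B Proof of the Main Result

### B.1 Setup

Fix $J$, and let $n=|J|$ and $c=c_\tau$. All quantities below vanish if $n=0$. Let $X_J$ be the concatenation of the tokens in $J$, and write
$$\mu=\mathbb E[X_J\mid Y],\qquad \Sigma=\mathrm{Cov}(X_J\mid Y).$$
The noise is always independent of $X$ and of all latent variables.

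For $u\ge\tau$, let $Y^u$ be the observation with level $u$ on $J$ and level $\tau$ elsewhere. We couple these observations as follows. Under masking, each token is revealed at an independent exponential time of mean one. In the Gaussian case, $Y^u_i=uX_i+B_i(u)$ for $i\in J$, with independent Brownian motions $B_i$. Let $\mathcal F_u$ be generated by the observations at levels in $[\tau,u]$.

The posterior of $X$ and its latent variables given $\mathcal F_u$ is a function of $Y^u$, and *this function does not depend on $u$*. In the Gaussian case this holds because the tokens have unit norm, so the likelihood is proportional to $e^{\langle y,x\rangle}$. Put
$$e(u)=\mathbb E\,\|X_J-\mathbb E[X_J\mid\mathcal F_u]\|^2 .$$

**Gaussian identities.** For any bounded prior [23, 24],
$$\frac{d}{du}I(X_J;Y^u)=\frac{e(u)}2,\qquad -e'(u)=\mathbb E\|\mathrm{Cov}(X_J\mid Y^u)\|_F^2=:\Psi(u).\tag{2}$$
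We also apply these identities conditionally on side information, by taking the conditional law as the prior.

**Masking.** Let $Y^u_{\setminus i}$ and $Y^u_{\setminus ij}$ be the observations with the indicated coordinates omitted. Define
$$\Psi(u)=e^{-2u}\sum_{i\ne j\in J}I(X_i;X_j\mid Y^u_{\setminus ij}).$$
For probability vectors $\alpha,\alpha'$, Pinsker's inequality gives
$$\|\alpha-\alpha'\|_2^2\le\|\alpha-\alpha'\|_\infty\|\alpha-\alpha'\|_1\le2\,\mathrm{TV}(\alpha,\alpha')^2\le \mathrm{KL}(\alpha\|\alpha').\tag{3}$$

### B.2 The response to additional signal

**Lemma 1.** *For $u\ge\tau$, we have $\Psi(u)\le n+ckn\log_2d$.*

*Proof.* If $d=n=1$, then $\Psi=0$ under masking. In the Gaussian case $\Psi\le1$, since the covariance has trace at most one.

For $d\ge2$, take $Z$ from Definition 2. Let $\Psi_Z$ be the sum over blocks $B$ of the same quantity, computed for the conditional law of the block and the set $J\cap B$, and averaged over $Z$. By induction, $\Psi_Z\le n+ckn\log_2(d/2)$. It remains to show that $\Psi-\Psi_Z\le ckn$.

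Let $F=H(Z\mid Y^u)$. It is the mean of a function of $Y^u$ that takes values in $[0,k]$ and does not depend on $u$.

*Masking.* In this paragraph $t=e^{-u}$ and $p=1-t$. Let $S\subseteq J$ be the revealed set and $b_i=\mathbf 1_{i\in S}$. For any set function $\phi$, the second derivative of $\mathbb E\phi(S)$ in $p$ is the sum, over $i\ne j$, of the mean second difference of $\phi$ in coordinates $i,j$. Equivalently,
$$\frac{d^2}{dp^2}\mathbb E\phi(S)=\frac1{(pt)^2}\,\mathbb E\Big[\phi(S)\sum_{i\ne j}(b_i-p)(b_j-p)\Big].\tag{4}$$
For $\phi(S)=H(X_S\mid Y_{J^c})$, the mean second difference is $-I(X_i;X_j\mid Y^u_{\setminus ij})$. Moreover,
$$H(X_S\mid Y_{J^c})=H(X_S\mid Y_{J^c},Z)+H(Z\mid Y_{J^c})-H(Z\mid X_S,Y_{J^c}),$$
and the first term on the right is additive over blocks. Hence $\Psi-\Psi_Z=t^2\,d^2F/dp^2$.

The sum in (4) has mean zero and second moment $2n(n-1)(pt)^2$. Apply (4) to $\phi(S)=H(Z\mid X_S,Y_{J^c})-k/2$, which is bounded by $k/2$ in absolute value. This gives $|d^2F/dp^2|\le kn/(pt)$, so $\Psi-\Psi_Z\le knt/p\le ckn$.

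*Gaussian noise.* Let $e_Z$ be the error when $Z$ is also given. The first identity in (2), used with and without $Z$, gives $e-e_Z=-2F'(u)$. Given $Z$, the posterior covariance is block diagonal. The second identity therefore gives $\Psi-\Psi_Z=2F''(u)$.

Let $f_u$ be the density of $y=ux+\sqrt u\,g$ in $\mathbb R^{nD}$, where $\|x\|^2=n$. Then
$$\partial_u\log f_u=\frac{\langle x,g\rangle}{\sqrt u}+\frac{\|g\|^2-nD}{2u},\qquad \partial_u^2\log f_u=\frac{nD}{2u^2}-\frac{\|y\|^2}{u^3}.\tag{5}$$
The first expression has second moment $n/u+nD/(2u^2)$. The second has mean absolute value at most $n/u+3nD/(2u^2)$. Thus $\int|\partial_u^2f_u|\le cn$. Subtracting $k/2$ as before gives $|F''|\le ckn/2$. ∎

From now on, set
$$\Gamma=(2+c)n+ckn\log_2d .$$

### B.3 Fluctuations of the backward sample

**Lemma 2.** *We have*

1. *$-e'(u)\le\Gamma$ for all $u\ge\tau$;*
2. *$\mathbb E\|\Sigma\|_F^2\le\Gamma$;*
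3. *$\mathbb E\langle\mu,X_J-\mu\rangle^2\le\Gamma$.*

*Proof for Gaussian noise.* Parts 1 and 2 follow from (2) and Lemma 1.

Given $X$ and $Y_{J^c}$, the Jacobian of $\mu$ with respect to $g_J$ is $\sqrt\tau\,\Sigma$. Put $W=\langle\mu,g_J\rangle-\sqrt\tau\,\mathrm{Tr}\,\Sigma$. Two Gaussian integrations by parts give
$$\mathbb EW^2=\mathbb E\|\mu\|^2+\tau\,\mathbb E\|\Sigma\|_F^2 .$$
Since $Y_J=\tau X_J+\sqrt\tau g_J$, the variable $\langle\mu,X_J\rangle+W/\sqrt\tau$ is a function of $Y$. Therefore
$$\mathbb E\,\mathrm{Var}(\langle\mu,X_J\rangle\mid Y)\le \mathbb EW^2/\tau\le n/\tau+\Psi(\tau)\le\Gamma .$$

*Proof for masking.* Each masked token $j\in J$ is revealed at rate one. The mean decrease in error equals the mean squared jump of the posterior mean. Coordinate $j$ contributes at most one. A coordinate $i\ne j$ contributes only if both tokens are masked, and by (3) its contribution is at most $e^{-2u}I(X_i;X_j\mid Y^u_{\setminus ij})$. So $-e'(u)\le n+\Psi(u)\le\Gamma$.

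Each diagonal block of $\Sigma$ has Frobenius norm at most one. An off-diagonal block vanishes unless both tokens are masked. In that case it is their joint posterior minus the product of their marginals. By (3), $\mathbb E\|\Sigma\|_F^2\le n+\Psi(\tau)\le\Gamma$.

For part 3, work at level $\tau$ and let $b_i$ indicate that $i$ is revealed. Put
$$w_i=\langle X_i,\mathbb E[X_i\mid Y_{\setminus i}]\rangle\in[0,1],\qquad \eta_i=1-b_i/p,\qquad W=\sum_{i\in J}\eta_iw_i .$$
If $i$ is masked, then $\eta_iw_i=\langle\mu_i,X_i\rangle$. If $i$ is revealed, both quantities are functions of $Y$. Thus $\langle\mu,X_J\rangle-W$ is a function of $Y$, and it suffices to bound $\mathbb EW^2$.

The diagonal terms sum to at most $nt/p$. For $i\ne j$, fix $X$ and all masks other than $b_i,b_j$. Then $w_i$ depends only on $b_j$, and $w_j$ only on $b_i$. Writing $\partial_j$ for the change caused by revealing $j$, we get
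$$\mathbb E[\eta_i\eta_jw_iw_j]=t^2\,\mathbb E[\partial_jw_i\;\partial_iw_j]\le t^2I(X_i;X_j\mid Y_{\setminus ij}).$$
The inequality uses Cauchy–Schwarz and (3), since $\partial_jw_i$ is one coordinate of the change in the posterior of $X_i$. Hence $\mathbb EW^2\le cn+\Psi(\tau)\le\Gamma$. ∎

Let $R=\langle X_J,\hat X_J\rangle$. Given $Y$, the vectors $\zeta=X_J-\mu$ and $\hat\zeta=\hat X_J-\mu$ are independent and centered. The three terms in
$$R-\|\mu\|^2=\langle\zeta,\hat\zeta\rangle+\langle\mu,\zeta\rangle+\langle\mu,\hat\zeta\rangle$$
are therefore orthogonal. The first has second moment $\mathbb E\|\Sigma\|_F^2$, so Lemma 2 gives
$$\mathbb E(R-\|\mu\|^2)^2\le3\Gamma .\tag{6}$$

### B.4 The effect of revealing one latent variable

**Lemma 3.** *Let $d\ge2$, let $Z$ be a latent variable with at most $e^k$ values, and put $\mu^Z=\mathbb E[X_J\mid Y,Z]$. Then, with $C$ universal,*
$$\mathbb E\big(\|\mu^Z\|^2-\|\mu\|^2\big)^2\le n\Delta^2,\qquad \Delta^2=C(1+c)\,k(k+\log d)\log^2d .$$

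*Proof. Step 1: side information of small entropy is of little help.* Let $Z'$ be any function of $(Y,Z)$ with finitely many values. Let $e_*(u)$ be the error in estimating $X_J$ from $(\mathcal F_u,Z')$. Then $e(u)-e_*(u)$ is the mean squared distance between the two posterior means. We claim that
$$-\frac d{du}H(Z'\mid\mathcal F_u)\ge\frac{e(u)-e_*(u)}2 .$$
The randomness driving the observations after level $\tau$ is independent of $(X,Y,Z')$. In the Gaussian case, (2) applied conditionally on $Y$ and on $(Y,Z')$ gives equality. Under masking, the left side equals
$$\sum_{j\in J}\mathbb E\Big[\mathbf 1_{j\text{ masked}}\;\mathrm{KL}\big(\mathrm{Law}(X_j\mid\mathcal F_u,Z')\,\big\|\,\mathrm{Law}(X_j\mid\mathcal F_u)\big)\Big],$$
and (3) proves the claim. It follows that $\int_\tau^\infty(e-e_*)\,du\le2H(Z')$.

The function $e_*$ is nonincreasing, so Lemma 2 gives
$$e(\tau)-e_*(\tau)\le\Gamma(u-\tau)+e(u)-e_*(u).$$
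Averaging over $u\in[\tau,\tau+\varepsilon]$ bounds the left side by $\Gamma\varepsilon/2+2H(Z')/\varepsilon$. Optimizing over $\varepsilon>0$ yields
$$\mathbb E\,\|\mathbb E[X_J\mid Y,Z']-\mu\|^2\le2\sqrt{\Gamma H(Z')}.\tag{7}$$

*Step 2: a tail bound.* Let $A=\|\mu^Z-\mu\|^2\le4d$. Fix $x>0$ with $q=\mathbb P(A>x)>0$. Define $Z'=Z$ on $\{A>x\}$, and give $Z'$ one new value on the complement.

On $\{A>x\}$, the pairs $(Y,Z')$ and $(Y,Z)$ carry the same information, so $\mathbb E[X_J\mid Y,Z']=\mu^Z$ there. Also $H(Z')\le q\log(e/q)+qk$. Now (7) gives
$$xq\le2\sqrt{\Gamma q\,(k+\log(e/q))}.$$
Put $M=4\Gamma(k+1+2\log d)$. Either $q\le d^{-2}$, or the last display gives $q\le M/x^2$. Therefore
$$\mathbb EA^2\le1+\int_1^{4d}2x\Big(\frac1{d^2}+\frac M{x^2}\Big)dx\le17+2M\log(4d).$$

*Step 3: conclusion.* We have $\|\mu^Z\|^2-\|\mu\|^2=A+2\langle\mu,\mu^Z-\mu\rangle$. The inner product is the conditional mean of $\langle\mu,X_J-\mu\rangle$ given $(Y,Z)$, so its second moment is at most $\Gamma$. The quantity in the lemma is thus at most $2\mathbb EA^2+8\Gamma$. Finally, $1\le\Gamma\le C'(1+c)nk\log d$ with $C'$ universal. ∎

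### B.5 Fluctuations of the forward noise

Let $V=\mathbb E\,\mathrm{Var}(\|\mu\|^2\mid X)$. We show by induction on $d$ that
$$\sqrt V\le\sqrt n\,(1+\Delta\log_2d).\tag{8}$$
Since $\Delta$ increases with $d$, we may use its value for the full datum in all smaller blocks. For $d=1$, the bound holds because $\|\mu\|^2\le1$.

For $d\ge2$, take $Z$ from Definition 2. Given $X$, the observation $Y$ is independent of $Z$. Hence $V=\mathbb E\,\mathrm{Var}(\|\mu\|^2\mid X,Z)$.

Given $Z$, the posterior factorizes over the blocks, so
$$\|\mu^Z\|^2=\sum_B\|\mathbb E[X_{J\cap B}\mid Y_B,Z]\|^2 .$$
Given $(X,Z)$, these summands are independent, because they use disjoint parts of the noise. The law of the summand for $B$ depends only on $(X_B,Z)$. The induction hypothesis therefore gives
$$\mathbb E\,\mathrm{Var}(\|\mu^Z\|^2\mid X,Z)\le n\,(1+\Delta\log_2(d/2))^2 .$$
The map $f\mapsto(\mathbb E\,\mathrm{Var}(f\mid X,Z))^{1/2}$ is a seminorm bounded by the $L^2$ norm. The triangle inequality and Lemma 3 now prove (8).

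By (6) and (8),
$$\sum_{i,j\in J}\mathcal C_{ij}=4\,\mathbb E\,\mathrm{Var}(R\mid X)\le24\,\Gamma+8n(1+\Delta\log_2d)^2,$$
which gives (1). When $Y$ is also fixed, (6) gives $4\,\mathbb E\,\mathrm{Var}(R\mid X,Y)\le12\,\Gamma$. This proves Theorem 1. ∎

## C Normalization and the Harris Bound

**Proof of Corollary 1.** By Theorem 1 and Proposition 1, it suffices to bound $\sum_i\mathcal C_{ii}$ from below.

Under masking, let $\alpha_i=\mathbb P(\hat X_i\ne X_i\mid X)$. Only masked tokens can change, so $\alpha_i\le t$. Hence
$$\sum_i\mathcal C_{ii}=4\sum_i\mathbb E[\alpha_i(1-\alpha_i)]\ge4(1-t)\rho d .$$
This proves part 2.

For the RHM with either noise, let $\mu_i$ be the posterior of token $i$. Then
$$\mathcal C_{ii}\ge\mathbb E\,\mathrm{Var}(\sigma_i\mid X,Y)=4\,\mathbb E\sum_x\mu_i(x)^2(1-\mu_i(x))\ge\frac4{v^2}\,\mathbb E\big[1-\max_x\mu_i(x)\big].$$
The last expectation is the optimal error probability for guessing $X_i$. Its sum over $s$ sibling tokens is at least the optimal error for guessing their tuple when the parent is also given.

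Given the parent, the tuple is uniform on $m\ge2$ values and independent of all other tokens. Under masking, it is entirely hidden with probability $t^s$. Under Gaussian noise, the means of the $m$ alternatives are at most $\sqrt{2s\tau}$ standard deviations apart. In both cases the error is bounded below when $\tau$ is bounded. Thus $\sum_i\mathcal C_{ii}$ is at least a constant times $d$, which proves part 1. ∎

**Proof of Proposition 2.** With $h$ denoting the class,
$$r_\ell(\tau)=\mathbb E\sum_z\mathbb P(h=z\mid Y)^2 .$$
This is the mean of a function of $Y$ that lies in $[0,1]$ and does not depend on $\tau$. Given $X$, the Fisher information of $Y$ about $\tau$ is at most $c_\tau s^\ell$. Indeed, it equals $s^\ell t/p$ under masking, and is given by (5) in the Gaussian case. By Cauchy–Schwarz, $|r_\ell'(\tau)|\le\frac12\sqrt{c_\tau s^\ell}$. Integrating over $[\tau^*-\delta,\tau^*+\delta]$ proves the claim. ∎

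## D A Hidden Markov Chain with Large Susceptibility

We prove Theorem 2. Throughout, $k$ is large.

**Construction.** Let $w=2\lfloor k\rfloor$, and let $n$ be the largest even integer with $32\,n\log n\le w^2$. Then $n\asymp k^2/\log k$ and $4w\le n\le k^2$. Put $K=(n-w)/2+1$.

Take independent uniform bits $z_1,\dots,z_K$ and windows $W_j=\{2j-1,\dots,2j-2+w\}$. For fixed binary coefficients $a_{ij}$, token $i\le n$ is the bit
$$\sum_{j:\,i\in W_j}a_{ij}z_j \pmod 2 .$$
The states $(z_j:i\in W_j)$ form a Markov chain with at most $2^{w/2}\le e^k$ values.

**Almost nothing changes at $p=1/2$.** Choose the coefficients independently and uniformly. By Hoeffding's inequality, with probability at least $1-n^2e^{-w^2/(8n)}\ge1-n^{-2}$, every interval of length $l$ contains at least $l/2-w/4$ revealed positions. Fix such a mask.

Suppose that a nonzero vector $z$ gives zero at every revealed position. Group its support into the connected components formed by overlapping windows. Distinct groups affect disjoint tokens, so each group has the same property. It therefore suffices to exclude vectors with one group.

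If the support runs from $j$ to $j+x$, there are at most $2^x$ such vectors. Their windows cover an interval of length $2x+w$, with at least $x+w/4$ revealed positions. Over the random coefficients, the corresponding bits are independent and uniform. A union bound gives failure probability at most $n^22^{-w/4}\le n^{-2}$.

We can thus fix coefficients for which the revealed tokens have rank $K$ with probability at least $1-2n^{-2}$. Let $Q$ be the number of changed tokens, and let $h(p)$ be the expected rank of the revealed tokens. Then
$$\mathbb E_{1/2}Q\le1,\qquad h(1/2)\ge K-1=(n-w)/2 .$$

**Many tokens change at $p_1=1/2-w/n$.** The derivative $h'(p)$ is the expected number of tokens not determined by the other revealed tokens. It is nonincreasing and at most $n$. A masked, undetermined token changes with probability $1/2$, so $\mathbb E_pQ=(1-p)h'(p)/2$. Now
$$\frac{n-w}2\le h(1/2)\le np_1+\frac wn\,h'(p_1),$$
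which gives $h'(p_1)\ge n/2$ and $\mathbb E_{p_1}Q\ge n/8$.

**A steep response forces large fluctuations.** By the mean value theorem, $|d\,\mathbb E_pQ/dp|\ge n^2/(16w)$ at some $p\in[p_1,1/2]\subseteq[1/4,1/2]$. The posterior sampler does not depend on $p$. With $S$ the revealed set, we therefore have
$$\frac{d}{dp}\mathbb E_pQ=\frac{\mathbb E\,\mathrm{Cov}(Q,|S|\mid X)}{p(1-p)} .$$
Cauchy–Schwarz gives
$$\sum_{i,j}\mathcal C_{ij}=4\,\mathbb E\,\mathrm{Var}(Q\mid X)\ge\frac{4p(1-p)}n\Big(\frac{n^2}{16w}\Big)^2\ge c\,n\,\frac{k^2}{\log^2k}.$$
For $d\ge k^2$, concatenate $\lfloor d/n\rfloor$ independent copies and pad with constant tokens. The variances add, and the copies fill at least half of the positions. Finally, $\mathcal C_{ii}\le1$ gives $\chi\ge d^{-1}\sum_{i,j}\mathcal C_{ij}$. ∎

## E The Solvable Hierarchy

We prove Theorem 3. Leaves are at level zero.

### E.1 Exact messages

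Any $\kappa+1$ of the values $f(0),\dots,f(s)$ of a uniform polynomial of degree at most $\kappa$ are independent and uniform, and they determine the rest. By induction, each belief propagation message is either a point mass or uniform. The message leaving a production along one of its $s+1$ edges is a point mass exactly when at least $\kappa+1$ of the other incoming messages are. The downward message at the root is uniform.

Call a node *known* if its upward message is a point mass. A node at level $l$ is known with probability $p_l$, where
$$p_0=1-t,\qquad p_{l+1}=\mathbb P\big(\mathrm{Bin}(s,p_l)\ge\kappa+1\big).$$
The class is preserved with probability $p_L+(1-p_L)/v$.

Fix a token $i$. Let $N_l$ count the known nodes among the $2\kappa$ siblings of its level-$l$ ancestor. The $N_l$ are independent of each other and of the mask at $i$. The downward message to that ancestor is a point mass if $N_l>\kappa$, and uniform if $N_l<\kappa$.

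If $N_l=\kappa$, we say that level $l$ is *tied*. The ancestor then receives the same type of downward message as its parent, and the parent is known exactly when the ancestor is. If the level is not tied, whether the parent is known does not depend on the ancestor. Write
$$\theta_l=\mathbb P(N_l=\kappa)=\binom{2\kappa}\kappa\big(p_l(1-p_l)\big)^\kappa\le\theta,\qquad \Theta_\ell=\prod_{l<\ell}\theta_l .$$

### E.2 Correlation functions

The datum is uniform on a linear space over $\mathbb F_v$. Given $X$ and the mask, the difference between the new and old strings is uniform on a subspace that depends only on the mask.

Let $U_i$ indicate that coordinate $i$ is a nonzero linear form on this subspace. Equivalently, $i$ is masked and receives a uniform downward message. Two nonzero linear forms are either independent or proportional. Let $\Lambda$ be the event that coordinates $i$ and $j$ are nonzero and proportional. This means that neither token is determined, but revealing $j$ would determine $i$. With $\alpha=1-1/v$,
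$$\mathcal C_{ij}=4\alpha^2\,\mathrm{Cov}(U_i,U_j)+4\alpha(1-\alpha)\,\mathbb P(\Lambda).\tag{9}$$
Both $U_i$ and $U_j$ decrease with the revealed set, so their covariance is nonnegative by the FKG inequality.

Let $T_i$ indicate that $i$ is masked and that its levels $0,\dots,\ell-2$ are tied. Define $T_j$ likewise. These variables depend on the two disjoint level-$(\ell-1)$ subtrees containing $i$ and $j$. Each has mean $t\,\Theta_{\ell-1}$.

**Lower bound.** Suppose that $T_i=T_j=1$. Suppose also that exactly $\kappa$ of the other $s-1$ messages entering the production at the common ancestor are point masses. Then neither token is determined, and revealing $j$ determines $i$. So $\Lambda$ holds.

These other messages are independent of $T_i,T_j$. Whatever the downward message, the required count has probability at least
$$\min_{x\in\{\kappa-1,\kappa\}}\mathbb P\big(\mathrm{Bin}(2\kappa-1,p_{\ell-1})=x\big)\ge\theta_{\ell-1}/2 .$$
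Hence $\mathbb P(\Lambda)\ge t^2\Theta_{\ell-1}^2\theta_{\ell-1}/2\ge t^2\Theta_\ell^2/2$.

**Upper bound.** If $T_i=0$, revealing $j$ cannot alter $U_i$, and likewise with $i,j$ exchanged. Thus $\mathbb P(\Lambda)\le t^2\Theta_{\ell-1}^2$. For the covariance, write
$$U_i=\sum_{l=0}^{\ell-2}U_{i,l}+T_iG_i .$$
Here $U_{i,l}$ indicates that $i$ is masked, all levels below $l$ are tied, and $N_l<\kappa$. The variable $G_i$ indicates that the level-$(\ell-1)$ ancestor receives a uniform downward message.

The variables $U_{i,l}$ and $U_{j,l'}$ are independent, and $\mathrm{Cov}(T_iG_i,T_jG_j)\le t^2\Theta_{\ell-1}^2$. It remains to bound the mixed terms.

Let $K_l$ indicate that the level-$l$ ancestor of $i$ is known. The variable $G_j$ is a function of $K_{\ell-1}$ and of the masks outside the two subtrees. Also, $T_j$ is independent of $(U_{i,l},G_j)$. Therefore
$$|\mathrm{Cov}(U_{i,l},T_jG_j)|\le t\,\Theta_{\ell-1}\,|\mathrm{Cov}(U_{i,l},K_{\ell-1})| .$$
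The variable $U_{i,l}$ depends only on the level-$(l+1)$ subtree containing $i$. Given the masks in that subtree, the mean of $K_{\ell-1}$ is a constant plus $\theta_{l+1}\cdots\theta_{\ell-2}K_{l+1}$. Since $U_{i,l}K_{l+1}=0$,
$$|\mathrm{Cov}(U_{i,l},K_{\ell-1})|=\theta_{l+1}\cdots\theta_{\ell-2}\;p_{l+1}\;t\,\Theta_l\,\mathbb P(N_l<\kappa).$$
We have $p_{l+1}\le2^sp_l^\kappa$ and $\mathbb P(N_l<\kappa)\le2^s(1-p_l)^\kappa$, so their product is at most $4^s\theta_l$. Each of the $2(\ell-1)$ mixed terms is therefore at most $4^st^2\Theta_{\ell-1}^2$.

Substituting in (9), we obtain
$$c\,t^2\,\Theta_\ell^2\ \le\ \mathcal C_{ij}\ \le\ C\,t^2\,\ell\,\Theta_{\ell-1}^2 .\tag{10}$$

### E.3 Dynamical correlation length

Put $\lambda=s\theta$ and $\delta_l=|p_l-1/2|$. Differentiating the binomial tail gives
$$\delta_{l+1}=g(\delta_l),\qquad g(\delta)=\lambda\int_0^\delta(1-4x^2)^\kappa dx,\qquad \theta_l=\theta\,(1-4\delta_l^2)^\kappa .$$
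The map $g$ is increasing and strictly concave on $[0,1/2]$, and it fixes both endpoints. Hence $\lambda>1$, and $\delta_l\uparrow1/2$ whenever $\delta_0>0$. The sign of $p_l-1/2$ is preserved. So the probability of keeping the class tends to $1$ for $t<1/2$, and to $1/v$ for $t>1/2$.

Note that $\theta^{2\ell}=r^{-a}$. At $t=1/2$ we have $\Theta_\ell=\theta^\ell$, and (10) gives the stated bounds.

For $t\ne1/2$, let $\ell_*$ be the first $l$ with $\delta_l\ge1/4$. Before that level, $\delta_{l+1}/\delta_l\ge4g(1/4)>1$, so $\sum_{l<\ell_*}\delta_l^2$ is bounded. Since $g(\delta)=\lambda\delta\,e^{-O(\delta^2)}$ on $[0,1/4]$, it follows that
$$\lambda^{\ell_*}\delta_0\asymp1,\qquad s^{\ell_*}\asymp\xi,\qquad \Theta_\ell\asymp\theta^\ell\quad(\ell\le\ell_*).$$
For $t$ in a compact subset of $(0,1)$, $\delta_l$ stays away from $1/2$ during any bounded number of further steps. So $\Theta_\ell\asymp\theta^\ell$ whenever $r\le\xi$, and (10) gives the lower bound.

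Beyond $\ell_*$, the quantity $\delta_{\ell_*+x}$ is at least the $x$-th iterate of $g$ at $1/4$. Hence $\theta_{\ell_*+x}\to0$ as $x\to\infty$, uniformly in $t$. Together with $\theta_l\le\theta$, this gives
$$\Theta_{\ell-1}^2\le C_\beta\,\theta^{2\ell}(1+r/\xi)^{-\beta}$$
for every $\beta>0$. The upper bound follows from (10).

Finally, $s\theta^2=3/4$ at $\kappa=1$. Increasing $\kappa$ by one multiplies it by $(2\kappa+1)(2\kappa+3)/(2\kappa+2)^2<1$, and its limit is $2/\pi$. Since $\lambda^2=s\cdot s\theta^2$, we get $\nu>2$ and $\nu\to2$. Equivalently, $a>1$ and $a\to1$.

Fewer than $s^\ell$ tokens lie at tree distance $\ell$ from $i$, so (10) gives
$$\sum_j\mathcal C_{ij}\le1+C\sum_{\ell\ge1}\ell\,(s\theta^2)^\ell<\infty$$
uniformly in $t$ and $L$. Appendix C shows that $\sum_i\mathcal C_{ii}$ is at least a constant times $d$. Hence $\chi$ is bounded. ∎
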